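\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ptr}{\operatorname{ptr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}

\begin{document}
\title{Density-valued VAR Models with Latent Factors and Many Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on the directed edges of a vector autoregression with latent factors, in which each of \(C\) regions contributes a density with \(J\) coordinates in each of \(T\) periods. The existing limit theory for this model holds \(C\) fixed and requires \(CJ/T\to0\). We construct a polynomial-time estimator whose coefficients are \(\sqrt{JT}\)-consistent and asymptotically normal, without bias, as soon as \(J\), \(T\) and \(JT/C\) exceed a fixed power of \(\log(CJT)\). The network may be dense, the number of factors is unknown, and the error covariance may be dense and change over time. The normal approximation is accurate enough to give false discovery rate control over all edges. The range of \(C\) is optimal up to the logarithmic factor: no estimator is uniformly \(\sqrt{JT}\)-consistent when \(C/(JT)\to\infty\). We also show that least squares can miss this rate even when \(C=1\) and \(J/T\to0\).
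\end{abstract}

\section{Introduction}

Regional surveillance often produces a whole distribution for each place and week, such as the distribution of viral load among those tested. One would like to know which regions lead and which follow once nationwide waves are accounted for. \citet{MH} address this question by giving each density \(J\) Euclidean coordinates and fitting a vector autoregression (VAR) with latent factors across \(C\) regions. They select edges by testing the VAR coefficients under false discovery rate (FDR) control.

Their main theorems concern least squares with \(C\) fixed. With \(N=CJ\), they state a \(\sqrt{NT}\) rate when \(N/T\) has a finite limit, and a centered normal limit when \(N/T\to0\). Both rest on a high-level bound for weighted scores, and the second assumes a central limit theorem for the score. Network data need not be close to this regime. Their own application has \(C=20\), \(J=15\) and \(T=114\), so that \(N>T\) and \(380\) edges are tested.

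Three biases stand in the way of a wider theory. Estimating the loadings in a dynamic model produces a bias of order \(1/T\), and estimating the factors under nonspherical errors produces one of order \(1/N\) \citep{Bai09,MW}. The many lagged regressors produce a third. Already in an ordinary VAR it can be of order \(C/T\) \citep{NP}, which matters once \(C\) reaches the square root of the sample size. The three interact, because the lagged regressors are themselves driven by the factors.

This paper removes all three, and it has three main results. The first is an estimator that is \(\sqrt{JT}\)-consistent and has a centered normal limit whenever
\begin{equation}\label{eq:range}
\min\{J,\ T,\ JT/C\}\ \ge\ \lceil\log (CJT)\rceil^{k_0},
\end{equation}
where \(k_0\) is an absolute constant. Thus \(J\) can be any positive power of \(T\), and the number of coefficients in an equation can be nearly as large as its \(JT\) observations. We assume neither sparsity nor any condition on scores. The second result gives feasible standard errors and FDR control over the whole network. The third describes the limits of the problem: no estimator attains this rate uniformly when \(C/(JT)\to\infty\), and least squares can miss it inside the regime \(N/T\to0\).

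\section{Related Work}

\subsection{Density-valued time series}

Densities can be modeled in their own geometry \citep{ZKP} or after a transformation to a linear space \citep{PM}. \citet{MH} take the second route. We keep their model and, like them, treat the transformed coordinates as observed. Our arguments do not depend on the transformation, so they apply equally to a panel VAR with \(C\) variables and \(J\) individuals.

\subsection{Latent factor components}

\citet{Bai09} develops least squares with interactive effects for exogenous regressors. \citet{MW} allow predetermined regressors and correct the bias when \(N\) and \(T\) are proportional, and \citet{Tugan} treats panel VARs. The quasi-likelihood estimator of \citet{Bai23,Bai24} needs no correction when \(N/T^3\to0\) and the errors are independent across units. These papers fix the number of coefficients. \citet{LS} let it diverge, but slowly relative to both panel dimensions. None of these results covers \eqref{eq:range}, although they need only finite moments where we use sub-Gaussian tails.

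We borrow three ideas from this literature. Lags of a factor proxy absorb the common part of a dynamic regressor \citep{CP}. Defactored regressors can serve as instruments \citep{NSYC}. Filtering the instrument backward and the equation forward avoids dynamic bias \citep{AB,HQB}. The proxy is noisy, however, and the instruments must be nearly orthogonal to it however long the sample is. We achieve this by the orthogonality argument behind the approachability theorem of \citet{Blackwell}, together with the determinant inequality of \citet{LW}. We have not seen this construction used for latent factors.

\subsection{Inference for large networks}

Large VARs with factors have been studied under sparsity \citep{KM,MPS}. Without latent factors, \citet{DMST} and \citet{DJM} debias with predictable weights, the latter for sparsity below the square root of the sample size. Our sequential correction is a blockwise version of the recursion in the former paper. \citet{MS} allow proportionally many regressors when the feedback from the error has a few directions. \citet{LT} treat dense regressions with temporally dependent designs and name dense VARs as a possible extension. Neither of these two papers has latent factors in the error.

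Our standard error is a batch estimator in the manner of \citet{IM}. Our lower bound uses the familiar device of perturbing the coefficients and the design covariance together, as in \citet{CG}.

\section{Method}

\subsection{Model description}

Let \(Y_{t,c}\in\mathbb R^J\) be the whitened coordinates of the density in region \(c\), observed for \(1-p\le t\le T\). The model is
\begin{equation}\label{eq:model}
Y_{t,c}=\sum_{k=1}^p\sum_{d=1}^C V_{k,cd}Y_{t-k,d}+\Lambda_cf_t+\varepsilon_{t,c},\qquad c=1,\ldots,C,
\end{equation}
with nonrandom \(f_t\in\mathbb R^r\) and \(\Lambda_c\in\mathbb R^{J\times r}\). Let \(Y_t\) and \(E_t\) be the \(J\times C\) matrices with columns \(Y_{t,c}\) and \(\varepsilon_{t,c}\), and put
\[
X_t=(Y_{t-1},\ldots,Y_{t-p}),\qquad B_0=(V_1,\ldots,V_p)',\qquad \Lambda=(\Lambda_1',\ldots,\Lambda_C')'.
\]
Write \(y_t=\vc Y_t\), \(x_t=\vc X_t\), \(\varepsilon_t=\vc E_t\) and \(B^\sharp=B'\otimes I_J\). Then \eqref{eq:model} reads \(y_t=B_0^\sharp x_t+\Lambda f_t+\varepsilon_t\). Let \(\beta_c\) be column \(c\) of \(B_0\). The target is
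\[
\vartheta=a'\beta_c
\]
for a given unit vector \(a\in\mathbb R^{pC}\). Every coefficient \(V_{k,cd}\) is of this form.

Define \(\Psi_j\) by \(\sum_{j\ge0}\Psi_jz^j=(I-\sum_kV_kz^k)^{-1}\), with \(\Psi_j=0\) for \(j<0\). We take the causal solution \(y_t=\sum_{j\ge0}(\Psi_j\otimes I_J)(\Lambda f_{t-j}+\varepsilon_{t-j})\). The idiosyncratic part of \(X_t\) is then
\[
U_t=\sum_{j\ge1}E_{t-j}(\Psi_{j-1}',\ldots,\Psi_{j-p}').
\]

\subsection{Estimation}

Put \(N=CJ\), \(n=JT\), \(\nu=\min\{J,T,n/C\}\), and
\[
\ell=\lceil\log(CJT)\rceil,\qquad L=\ell^2,\qquad R=\ell^3,\qquad G=\ell^4,\qquad H=\lfloor\nu^{1/24}\rfloor .
\]
The first \(T_1\) periods form a training sample, where \(T/\ell\le T_1\le T/2\). The rest is cut into \(G\) consecutive \emph{batches}. A batch consists of \emph{segments} \(\I_0,\ldots,\I_H\), each preceded by \(2L\) unused periods. A segment consists of \(H^2\) consecutive \emph{blocks}. All blocks have the same length, chosen as large as possible. Let \(T_*\) be the length of a segment and \(n_*=JT_*\).

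We write \(\|\cdot\|\) for the operator norm and \([A]_R\) for a rank-\(R\) truncated singular value decomposition. The matrix \(\ptr A\) is obtained by replacing each \(J\times J\) block of \(A\) by its trace. Inverses that do not exist are read as Moore--Penrose inverses.

\paragraph{Step 1: A preliminary estimate.}
If \(N\le T\), let \(\mathcal M(B)=\sum_{t=1}^{T_1}x_t(y_t-B^\sharp x_t)'\). Start from \(B=0\), and let \(\hat B\) be the result of \(R\) iterations of
\[
B\leftarrow B+(\ell JT_1)^{-1}\ptr\{\mathcal M(B)-[\mathcal M(B)]_R\}.
\]
If \(N>T\), divide the training sample into \(G\) intervals of equal and maximal length, separated by \(L\) periods. Let \(\mathcal Z_k\) have columns \((y_t',x_t')'\) for \(t\) in interval \(k\), and let \(\mathcal Z_{<k}=(\mathcal Z_1,\ldots,\mathcal Z_{k-1})\). For \(k\ge2\), let \(Q_k\) project out the \(R\) leading right singular vectors of \(\mathcal Z_{<k}'\mathcal Z_k\). Reshape the columns of \(\mathcal Z_kQ_k\) as \((\check Y_t,\check X_t)\), and put \(\hat B_k=(\sum\check X_t'\check X_t)^{-1}\sum\check X_t'\check Y_t\). Let \(\hat B\) be the \(\hat B_k\) that minimizes the median over \(j\) of \(\|\hat B_k-\hat B_j\|\).

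\paragraph{Step 2: Factor proxies.}
Let the orthonormal columns of \(\hat\Lambda=(\hat\Lambda_1',\ldots,\hat\Lambda_C')'\) be the left singular vectors of \((y_t-\hat B^\sharp x_t)_{1\le t\le T_1}\) whose singular values exceed \(\sqrt{NT_1}/\ell\). Define
\[
\hat f_t=\hat\Lambda'(y_t-\hat B^\sharp x_t),\qquad
\xi_t=(\hat f_t',\ldots,\hat f_{t-L}')',\qquad
Y_{t,c}^*=Y_{t,c}-\hat\Lambda_c\hat f_t .
\]

\paragraph{Step 3: Instruments on a segment.}
Fix a segment and a unit vector \(\theta\in\mathbb R^{pC}\). Periods in the same block that are congruent modulo \(L+1\) form a \emph{chain}. Write \(s\lhd t\) if \(s\) precedes \(t\) in its chain. Recursively, let \(\Pi_t\) be the orthogonal projection of \(\mathbb R^J\) that removes the column spaces of
\[
\sum_{s\lhd t}X_s\theta\,\xi_s'\qquad\text{and}\qquad\sum_{s\lhd t}z_s\xi_s' ,
\]
and let
\[
z_t=\Pi_tX_t\theta\cdot\mathbf 1\{\|\Pi_tX_t\theta\|^2\le\ell J\}.
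\]
For the blocks \(I_1,\ldots,I_{H^2}\) of the segment, and with \(\tau=H^6T_*\), put
\[
m_k=\sum_{t\in I_k}z_t\xi_t',\quad S_k=\sum_{t\in I_k}\xi_t\xi_t',\quad
W_k=\tau I+\sum_{j>k}S_j,\quad \chi_k=\mathbf 1\{S_k\preceq W_k\}.
\]
The instrument is
\[
\zeta_t(\theta)=\chi_kz_t-v_t,\qquad v_t=\sum_{j<k}\chi_jm_jW_j^{-1}\xi_t,\qquad t\in I_k .
\]
For general \(\theta\), set \(\zeta_t(\theta)=\|\theta\|\zeta_t(\theta/\|\theta\|)\), with \(\zeta_t(0)=0\).

Removing the first column space strips the common component from \(X_t\theta\). Removing the second makes each \(z_t\) orthogonal to the imbalance accumulated so far, so that this imbalance grows only like the square root of time. The term \(v_t\) uses later periods to cancel most of what is left.

\paragraph{Step 4: Sequential correction and averaging.}
Choose \(\alpha\in\{1,2\}\). With \(H_1=H-R\) and \(1/0=\infty\), let
\[
\gamma_h=\min\Big\{\frac1\ell,\ \frac{H_1^{\alpha-1}}{(H_1-h+1)_+^{\alpha}}\Big\},\qquad h=1,\ldots,H .
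\]
In batch \(i\), regress each entry of \(X_t\) on \(\xi_t\) over \(\I_0\). Call the residuals \(\hat U_t\), and let \(\hat\Gamma=n_*^{-1}\sum_{t\in\I_0}\hat U_t'\hat U_t\). Starting from \(\rho_0=a\), compute
\[
\theta_h=\gamma_h\hat\Gamma^{-1}\rho_{h-1},\qquad
\rho_h=\rho_{h-1}-\frac1{n_*}\sum_{t\in\I_h}X_t'\zeta_t(\theta_h),\qquad
\tilde\vartheta_i=\frac1{n_*}\sum_{h=1}^H\sum_{t\in\I_h}\zeta_t(\theta_h)'Y_{t,c}^* .
\]
Here \(\rho_h'\beta_c\) is the part of the target not yet accounted for after segment \(h\). The estimator and its standard error are given by
\[
\tilde\vartheta=\frac1G\sum_{i=1}^G\tilde\vartheta_i,\qquad
\hat\sigma^2=\frac1{G(G-1)}\sum_{i=1}^G(\tilde\vartheta_i-\tilde\vartheta)^2 .
\]
The procedure consists of polynomially many matrix products, projections and singular value decompositions. It does not use \(r\).

\subsection{Asymptotic Theory}

The numbers \(p,r\ge1\), \(K\ge1\) and \(\kappa\in(0,1)\) are fixed. Everything else may change with \(T\), and limits are taken as \(T\to\infty\).

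\paragraph{Assumption A (Stability).}
\(\|V_k\|\le K\) for all \(k\), and \(\|\Psi_j\|\le K\kappa^j\) for all \(j\).

\paragraph{Assumption B (Factors and loadings).}
\(\|f_t\|\le K\) for all \(t\), and \(\|\Lambda_c\|^2\le KJ\) for all \(c\). Moreover, \(N^{-1}\Lambda'\Lambda\succeq K^{-1}I\) and \(T_1^{-1}\sum_{t=1}^{T_1}f_tf_t'\succeq K^{-1}I\).

\paragraph{Assumption C (Errors).}
The \(\varepsilon_t\) are independent and centered, and \(\E\exp(b'\varepsilon_t)\le\exp(K\|b\|^2)\) for all \(b\in\mathbb R^N\). Their covariance matrices satisfy \(\Sigma_t\succeq K^{-1}I\).

\paragraph{Assumption D (Dimensions).}
\(\nu\ge\ell^{k_0}\), where \(k_0\) is a sufficiently large absolute constant.

\medskip\noindent\textit{Remark.}
Assumption A follows from the condition \(\sum_k\|V_k\|\le\kappa_0<1\) of \citet{MH}, with \(\kappa=\kappa_0^{1/p}\). For a fixed sequence \((f_t)\), Assumption B follows from their factor conditions. For an array, it adds that every factor is active in the training sample. Assumption C strengthens their moment condition, and its lower bound on \(\Sigma_t\) replaces their design condition. It allows dependence between the coordinates of \(\varepsilon_t\) and does not require bounded row sums of \(\Sigma_t\).

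\medskip
An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability \(O((CJT)^{-b})\) for every \(b\). The constants in \(\lesssim\) and \(\asymp\) depend only on \(p,r,K,\kappa\). The next three results hold uniformly in the model, in \(a\) and in \(c\). In all three, either \(\alpha=2\), or \(\alpha=1\) and \(\Sigma_t\) does not depend on \(t\).

\begin{theorem}[Rate of convergence of \(\tilde\vartheta\)]\label{thm:rate}
Under Assumptions A--D, there are independent centered variables \(M_1,\ldots,M_G\) with \(\E M_i^2\asymp G/n\) and \(\E M_i^4\lesssim(G/n)^2\) such that, w.o.p.,
\[
\max_{i\le G}|\tilde\vartheta_i-\vartheta-M_i|\le\nu^{-1/100}n^{-1/2}.
\]
In particular, \(\sqrt{JT}\,(\tilde\vartheta-\vartheta)=O_p(1)\).
\end{theorem}

\begin{theorem}[Asymptotic normality of \(\tilde\vartheta\)]\label{thm:normal}
Suppose Assumptions A--D hold. Let \(\bar M=G^{-1}\sum_iM_i\) and \(\sigma^2=\E\bar M^2\asymp1/(JT)\).
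\begin{enumerate}[(i)]
\item \((\tilde\vartheta-\vartheta)/\sigma\xrightarrow{d}\mathcal N(0,1)\) and \(\hat\sigma/\sigma\xrightarrow{p}1\). For any fixed number of pairs \((a,c)\), the variables \(\sqrt n(\tilde\vartheta-\vartheta)\) converge jointly to a centered normal law whenever the covariance matrix of the corresponding \(\sqrt n\bar M\) converges.
\item Let \(\bar F\) be the standard normal tail function. For every fixed \(b>0\),
\[
\sup_{0\le x\le b\sqrt\ell}\left|\frac{\Pr\{(\tilde\vartheta-\vartheta)/\hat\sigma\ge x\}}{\bar F(x)}-1\right|\to0 .
\]
\item If \(\Sigma_t\) is constant, \(\alpha=1\) and \(T_1=\lceil T/\ell\rceil\), then
\[
\sqrt n(\tilde\vartheta-\vartheta)=\frac1{\sqrt n}\,a'\Gamma^{-1}\sum_{t=1}^TU_t'\varepsilon_{t,c}+o_p(1),\qquad
n\sigma^2=a'\Gamma^{-1}\Omega_c\Gamma^{-1}a+o(1),
\]
where \(\Gamma=J^{-1}\E U_t'U_t\) and \(\Omega_c=J^{-1}\E U_t'\varepsilon_{t,c}\varepsilon_{t,c}'U_t\).
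\end{enumerate}
\end{theorem}

For fixed \(C\), part (i) covers the whole coefficient vector at the rate \(\sqrt{NT}\). The variance in (iii) is the usual sandwich formula for a VAR with no factors. It need not equal the variance in \citet{MH}, because least squares also draws on variation in the lagged common component.

\begin{corollary}[Edge selection]\label{cor:fdr}
Under Assumptions A--D, test any nonrandom family of the hypotheses \(V_{k,cd}\le0\) by applying the procedure of \citet{BY} at a fixed level \(q\in(0,1/2)\) to the values \(\bar F(\tilde\vartheta/\hat\sigma)\). Then \(\mathrm{FDR}\le q+o(1)\).
\end{corollary}

\begin{theorem}[Lower bound]\label{thm:lower}
Let \(K\) be large enough in terms of \(r\) and \(\kappa\). There is \(c_0>0\) such that, for all \(C\ge6\) and all large \(J\) and \(T\),
\[
\inf_{\hat\vartheta}\ \sup\ \Pr\Big\{|\hat\vartheta-V_{1,12}|\ge c_0\min\Big(1,\frac{\sqrt C}{JT}\Big)\Big\}\ge\frac14 .
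\]
The infimum is over all estimators. The supremum is over models with i.i.d.\ Gaussian errors that satisfy Assumptions A--C. Hence uniform \(\sqrt{JT}\)-consistency is impossible when \(C/(JT)\to\infty\).
\end{theorem}

The last result explains why the estimator had to be changed.

\begin{proposition}[Failure of least squares]\label{prop:ls}
Let \(C=p=r=1\), \(V_1=0\), \(\Lambda=(1,\ldots,1)'\) and \(f_t=(-1)^t\). Let \(N\) be even, \(T=N^8\) and \(\varepsilon_t\sim\mathcal N(0,\Sigma)\), where \(\Sigma\) is diagonal with half of its diagonal entries equal to \(1\) and half equal to \(2\). Assumptions A--D hold, but the least squares estimator \(\hat\beta\) of \(V_1\) with one factor satisfies \(\sqrt{NT}\,|\hat\beta|\xrightarrow{p}\infty\).
\end{proposition}

\paragraph{Remark on the earlier theorems.}
Proposition~\ref{prop:ls} does not formally contradict \citet{MH}, because their Assumption C(vi) fails whenever \(\Sigma_t\succeq K^{-1}I\). That assumption requires, in particular, that \((NT)^{-1}\sum_t\E(\sum_{s\le t}\omega_sY_{s-1,1}'\varepsilon_{t,1})^2\) be bounded for all signs \(\omega_s\). The average of this quantity over the signs is at least of order \(T/C\). The proposition shows that their conclusions do not survive the removal of that assumption. In their expansion, the term \(J_{8a}\) equals \(\tilde\zeta/N\), so after scaling it carries the factor \(\sqrt{T/N}\) and not \(\sqrt{N/T}\).

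\section{Conclusion}

In a density-valued VAR with latent factors, each edge can be estimated at the rate \(\sqrt{JT}\) and tested under FDR control until the number of regions comes within a logarithmic factor of \(JT\). Beyond \(JT\), that rate is unattainable. The positive results need no sparsity and allow any polynomial relation between \(J\) and \(T\).

The results have limits. They do not cover heavy-tailed errors, bounded or very slowly growing \(J\), the boundary \(C\asymp JT\), or sampling error in the densities. The tuning constants were chosen to keep the proofs short, and the sample partition they define does not fit in a series of \(114\) weeks. We make no claim about performance at such sample sizes.

\section{Appendix}

We prove the main results first and then the four lemmas on which they rest. Let \(\F_t\) be generated by \(\varepsilon_s\), \(s\le t\). We write \(A\prec b\), or \(A=O_\prec(b)\), if \(\|A\|\le\ell^kb\) w.o.p.\ for an absolute constant \(k\). Such bounds survive unions of polynomially many events. Only finitely many exponents \(k\) occur below, and none depends on \(k_0\). We take \(k_0\ge100\) so large that \(\ell^{k+1}\le H^{1/4}\) for each of them. The definitions give
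\begin{equation}\label{eq:scales}
GHn_*/n\to1,\qquad J+C+T\le3n/\nu\prec n_*H^{-23},\qquad \nu^{-1/4}\le H^{-6}.
\end{equation}

From now on, \(U_t\) denotes its defining sum truncated at \(j=L\), and \(u_t=\vc U_t\). Let \(g_t\) be the contribution of \(f_{t-1},\ldots,f_{t-L}\) to \(x_t\). The \(g_t\) are nonrandom, have norm \(O(\sqrt N)\), and lie in one subspace of dimension at most \(rL\). The tail \(x_t-g_t-u_t\) has \(L^2\) norm \(O(\kappa^L\sqrt N)\). It is therefore w.o.p.\ smaller than any power of \(1/(CJT)\), and we absorb such tails in the error terms. For an interval \(I\), let \(\Gamma_I=(J|I|)^{-1}\sum_{t\in I}\E U_t'U_t\).

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Fix batch \(i\). Write \(\Gamma_h=\Gamma_{\I_h}\) and \(\pi_h=\gamma_1+\cdots+\gamma_h\). Define nonrandom vectors by \(\bar\rho_0=a\), \(\bar\theta_h=\gamma_h\Gamma_0^{-1}\bar\rho_{h-1}\) and \(\bar\rho_h=\bar\rho_{h-1}-\Gamma_h\bar\theta_h\). Set
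\[
M_i=\frac1{n_*}\sum_{h=1}^H\sum_{t\in\I_h}\bar\theta_h'U_t'\varepsilon_{t,c}.
\]
This variable depends only on the errors in batch \(i\), so the \(M_i\) are independent.

\emph{Step 1 (Contraction).}
The vector \(\theta_h\) is known at the end of \(\I_{h-1}\), so Lemma~\ref{lem:segment} applies to it. Parts (i) and (iii) give
\[
\rho_h=(I-\gamma_h\Gamma_h\Gamma_0^{-1})\rho_{h-1}+O_\prec(\gamma_h\|\rho_{h-1}\|/H).
\]
By Lemma~\ref{lem:conc}(iii), the eigenvalues of all \(\Gamma_h\) are \(\asymp1\). Since \(\gamma_h\le1/\ell\), the matrix \(I-\gamma_h\Gamma_h\Gamma_0^{-1}\) contracts the norm \(\|\Gamma_0^{-1/2}\cdot\|\) by a factor \(1-2c_1\gamma_h\), for a constant \(c_1>0\). Iterating first for \(\rho_h\) and \(\bar\rho_h\), and then for their difference, we obtain w.o.p.
\begin{equation}\label{eq:rho}
\|\rho_h\|+\|\bar\rho_h\|\lesssim e^{-c_1\pi_h},\qquad
\|\rho_h-\bar\rho_h\|\prec H^{-1}\pi_he^{-c_1\pi_h}.
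\end{equation}
Comparison with an integral shows that
\begin{equation}\label{eq:riemann}
\sum_h\gamma_h(1+\pi_{h-1})^2e^{-c_1\pi_{h-1}}\lesssim1 .
\end{equation}
Hence \(\sum_h\|\theta_h\|\lesssim1\) w.o.p.\ and \(\sum_h\|\theta_h-\bar\theta_h\|\prec1/H\). The last \(R\) steps equal \(1/\ell\), so \(\|\rho_H\|+\|\bar\rho_H\|\lesssim e^{-c_1\ell^2}\) w.o.p.

\emph{Step 2 (Expansion).}
The definition of \(\rho_h\) and Lemma~\ref{lem:segment}(ii) give
\[
\tilde\vartheta_i=(a-\rho_H)'\beta_c+\frac1{n_*}\sum_h\sum_{t\in\I_h}\theta_h'U_t'\varepsilon_{t,c}+O_\prec(H^{-1}n_*^{-1/2}).
\]
By Lemma~\ref{lem:conc}(i) and (iii),
\(\sum_{t\in\I_h}(\theta_h-\bar\theta_h)'U_t'\varepsilon_{t,c}\prec\|\theta_h-\bar\theta_h\|\sqrt{n_*}\).
Since \(\|\beta_c\|\lesssim1\), it follows that
\[
\tilde\vartheta_i-\vartheta-M_i\prec H^{-1}n_*^{-1/2}\prec H^{-1/2}n^{-1/2}.
\]
By the choice of \(k_0\), the remainder is w.o.p.\ at most \(H^{-1/4}n^{-1/2}\le\nu^{-1/100}n^{-1/2}\).

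\emph{Step 3 (Moments).}
We claim that \(\sum_h\|\bar\theta_h\|^2\asymp1/H\). The lower bound follows from \(\sum_h\Gamma_h\bar\theta_h=a-\bar\rho_H\) and the Cauchy--Schwarz inequality. For the upper bound, write \(j=H_1-h+1\).

Let \(\alpha=2\). Up to and including the first \(h\) with \(\gamma_h=1/\ell\),
\[
1+\pi_{h-1}=1+\sum_{l=j+1}^{H_1}\frac{H_1}{l^2}\ge\frac{H_1}{2j},
\qquad\text{so}\qquad \gamma_h\le\frac{4(1+\pi_{h-1})^2}{H_1}.
\]
The last inequality persists for later \(h\), because \(\gamma_h\) then stays constant. The claim now follows from \eqref{eq:rho} and \eqref{eq:riemann}.

Let \(\alpha=1\), with \(\Sigma_t\) constant. Then \(\bar\rho_h=(1-\gamma_h)\bar\rho_{h-1}\). While \(j\ge\ell\), this gives \(\bar\rho_{h-1}=ja/H_1\) and
\begin{equation}\label{eq:flat}
\bar\theta_h=\Gamma_0^{-1}a/H_1 .
\end{equation}
In the remaining segments, of which there are at most \(\ell+R\), we have \(\|\bar\rho_{h-1}\|\le\ell/H_1\) and so \(\|\bar\theta_h\|\lesssim1/H\). This proves the claim.

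The terms \(\bar\theta_h'U_t'\varepsilon_{t,c}\) are martingale differences. By Assumption C and Lemma~\ref{lem:conc}(iii), their second moments are \(\asymp J\|\bar\theta_h\|^2\). Their fourth moments are \(\lesssim\E\|U_t\bar\theta_h\|^4\lesssim J^2\|\bar\theta_h\|^4\). Hence \(\E M_i^2\asymp1/(n_*H)\asymp G/n\). The inequalities of Burkholder and Minkowski give \(\E M_i^4\lesssim(\E M_i^2)^2\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(i) We have \(\sum_i\E(\sqrt nM_i/G)^4\lesssim1/G\). Lyapunov's theorem and the Cram\'er--Wold device give the limits for \(\bar M\), and Theorem~\ref{thm:rate} transfers them to \(\tilde\vartheta\). By Chebyshev's inequality, \(\sum_iM_i^2/(G^2\sigma^2)\to1\) in probability, while \(G\bar M^2=O_p(G\sigma^2)\). Together with the remainder bound, this gives \(\hat\sigma/\sigma\to1\).

(ii) Write \(\mathsf S(w)=\sum_iw_i/\|w\|\) for \(w\in\mathbb R^G\), and let \(w=(\tilde\vartheta_i-\vartheta)_i\) and \(M=(M_i)_i\). The event in (ii) is \(\{\mathsf S(w)\ge x_G\}\), where
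\[
x_G=x\{G/(G-1+x^2)\}^{1/2}=x+O((1+x^3)/G).
\]
Independent nonnegative variables \(Z_i\) satisfy
\(\Pr\{\sum Z_i\le\frac12\sum\E Z_i\}\le\exp\{-(\sum\E Z_i)^2/(8\sum\E Z_i^2)\}\),
by Chernoff's method and \(e^{-z}\le1-z+z^2/2\). Taking \(Z_i=M_i^2\) shows that \(\|M\|\gtrsim G/\sqrt n\) w.o.p. Therefore, w.o.p.,
\[
|\mathsf S(w)-\mathsf S(M)|\le2\sqrt G\,\|w-M\|/\|M\|\lesssim\nu^{-1/100}\le1/\ell .
\]
Theorem 2.3 of \citet{JSW} states that, for independent centered \(M_i\) and \(d=(\sum\E M_i^2)^{1/2}/(\sum\E|M_i|^3)^{1/3}\),
\[
\Pr\{\mathsf S(M)\ge x\}/\bar F(x)=1+O((1+x)^3/d^3),\qquad 0\le x\le d,
\]
with an absolute constant. Here \(d^3\gtrsim\sqrt G=\ell^2\), so the error is \(O(\ell^{-1/2})\) when \(x\lesssim\sqrt\ell\). Slightly negative arguments are covered by applying the result to \(-M\). In this range, a shift of \(x\) by \(O(1/\ell)\) changes \(\bar F(x)\) by a factor \(1+o(1)\). Finally, \(\bar F(b\sqrt\ell)\) exceeds a fixed power of \(1/(CJT)\), so the exceptional events do not matter.

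(iii) Write \(\bar M=n^{-1}\sum_{t=1}^T\varphi_t'U_t'\varepsilon_{t,c}\) with nonrandom \(\varphi_t\). By \eqref{eq:scales}, \eqref{eq:flat} and the sentence after \eqref{eq:flat}, \(\varphi_t=(1+o(1))\Gamma^{-1}a\) for all but \(o(T)\) periods, and \(\|\varphi_t\|\lesssim1\) for the others. Replacing every \(\varphi_t\) by \(\Gamma^{-1}a\) thus changes \(\sqrt n\bar M\) by \(o(1)\) in \(L^2\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
Let there be \(m\le pC^2\) hypotheses, and put \(q_j=jq/(m\sum_{l\le m}l^{-1})\). If the procedure makes \(\hat\jmath\) rejections, each rejected value is at most \(q_{\hat\jmath}\). Let \(P\) be the value attached to a true hypothesis, so that \(P\ge\bar F((\tilde\vartheta-\vartheta)/\hat\sigma)\). Since \(q/m^2\le q_j<1/2\), Theorem~\ref{thm:normal}(ii) gives \(\Pr(P\le q_j)\le(1+o(1))q_j\) uniformly. As in \citet{BY},
\[
\frac{\mathbf 1\{P\le q_{\hat\jmath},\ \hat\jmath\ge1\}}{\max(\hat\jmath,1)}
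\le\sum_{j<m}\frac{\mathbf 1\{P\le q_j\}}{j(j+1)}+\frac{\mathbf 1\{P\le q_m\}}m .
\]
The right side has expectation at most \((1+o(1))q/m\). Summing over the true hypotheses completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let \(f_t\) cycle through the coordinate vectors of \(\mathbb R^r\). Regions \(c>C/2\) have \(\Lambda_c=\sqrt J(I_r,0)'\), no VAR links, and independent standard normal errors. The other regions have \(\Lambda_c=0\). Then Assumption B holds. The regions \(c>C/2\) have the same law in all the models below and are independent of the rest, so we ignore them.

Put \(m=\lfloor C/2\rfloor-2\), \(n_1=J(T+p+1)\) and \(\mu^2=\frac18\min(1,\sqrt m/n_1)\). Let \(Z_t=(Y_{t,3},\ldots,Y_{t,m+2})\), \(e_{t,1}\) and \(e_{t,2}\) have independent standard normal entries. For \(\omega\in\{\pm m^{-1/2}\}^m\), define a model by
\[
Y_{t,2}=\mu Z_t\omega+\sqrt{1-\mu^2}\,e_{t,2},\qquad
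Y_{t,1}=\frac{\mu Z_{t-1}\omega-\mu^2Y_{t-1,2}}{1-\mu^2}+\sqrt{\frac{1-2\mu^2}{1-\mu^2}}\,e_{t,1}.
\]
The null model is obtained by setting \(\mu=0\). In each model \(\|V_1\|\le1\), \(V_1^2=0\) and the other lags vanish. Assumptions A and C therefore hold. The coefficient \(V_{1,12}\) is \(0\) under the null and \(-\mu^2/(1-\mu^2)\) under every alternative.

The data are a function of the \(n_1\) rows of \((Y_{t,1},Y_{t-1,2},Z_{t-1})\), \(1-p\le t\le T+1\). These rows are i.i.d.\ \(\mathcal N(0,I+A_\omega)\), where \(A_\omega=\mu(\iota\omega'+\omega\iota')\), \(\iota=(1,1,0,\ldots,0)'\), and \(\omega\) is padded with two leading zeros. Let \(p_\omega\) and \(p_0\) be the densities of one row. Gaussian integration gives
\[
\int p_\omega p_{\tilde\omega}/p_0=\det(I-A_\omega A_{\tilde\omega})^{-1/2}=(1-2\mu^2\omega'\tilde\omega)^{-1}.
\]
Take \(\omega\) and \(\tilde\omega\) independent and uniform, and let \(S=\sqrt m\,\omega'\tilde\omega\). Then \(\E e^{|S|}\le2e^{1/2}\). The \(\chi^2\) divergence of the mixture from the null satisfies
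\[
1+\chi^2=\E(1-2\mu^2\omega'\tilde\omega)^{-n_1}\le\E e^{4n_1\mu^2|\omega'\tilde\omega|}\le\E e^{|S|/2}\le2 .
\]
The total variation distance is thus at most \(1/2\). So every estimator errs by at least \(\mu^2/2\), with probability at least \(1/4\), in one of these models.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ls}]
The assumptions are immediate, with \(\nu=N\). Let \(\hat S(\beta)=T^{-1}\sum_t(y_t-\beta y_{t-1})(y_t-\beta y_{t-1})'\). Least squares minimizes \(\tr\{(I-bb')\hat S(\beta)\}\) over \(\beta\) and unit vectors \(b\). At a minimizer \((\hat\beta,\hat b)\), with \(\hat Q=I-\hat b\hat b'\),
\[
\tr\{\hat Q\,\partial_\beta\hat S(\hat\beta)\}=0,\qquad \hat Q\hat S(\hat\beta)\hat b=0 .
\]
The matrix \(\hat S(\beta)\) is quadratic in \(\beta\), with mean \((1+\beta)^2\Lambda\Lambda'+(1+\beta^2)\Sigma\). The entries of its coefficients have variance \(O(1/T)\). Hence, on the event \(|\hat\beta|\le N^{-4}\),
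\[
\hat S(\hat\beta)=\Lambda\Lambda'+\Sigma+O_p(N^{-3}),\qquad
\partial_\beta\hat S(\hat\beta)=2\Lambda\Lambda'+O_p(N^{-3})
\]
in operator norm. On that event, the first condition gives \(\|\hat Q\Lambda\|=O_p(N^{-1})\). The second then gives \(\|\hat Q\Sigma\hat b\|\le\sqrt N\|\hat Q\Lambda\|+o_p(1)=o_p(1)\). But the first also gives \(\hat b=\pm\Lambda/\sqrt N+o_p(1)\), which implies \(\|\hat Q\Sigma\hat b\|=1/2+o_p(1)\). So the event has vanishing probability, and \(\sqrt{NT}|\hat\beta|>\sqrt N\) with probability tending to one.
\end{proof}

\subsection{Auxiliary results}

Assumptions A--D are in force throughout.

\begin{lemma}[Concentration]\label{lem:conc}
Let \(I\subset[1,T]\) be an interval.
\begin{enumerate}[(i)]
\item If \(b_t\) is \(\F_{t-1}\)-measurable, then for \(x,v>0\),
\[
\Pr\Big\{\Big|\sum_{t\in I}b_t'\varepsilon_t\Big|>xv,\ \sum_{t\in I}\|b_t\|^2\le v^2\Big\}\le2e^{-x^2/(4K)} .
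\]
\item Let \(w_t=\sum_{j=0}^LA_j\varepsilon_{t-j}\in\mathbb R^d\), where the \(A_j\) are \(\F_{\min I-L-1}\)-measurable and \(\sum_j\|A_j\|\lesssim1\). Then w.o.p.\ \(\max_{t\in I}\|w_t\|\lesssim\sqrt d+\ell\) and \(\|(w_t)_{t\in I}\|\lesssim\sqrt{d+T}\). If \(w_t=\vc Z_t\), where \(Z_t\) has \(J\) rows and \(O(C)\) columns, then w.o.p.
\[
\max_{t\in I}\|Z_t\|^2\lesssim J+C,\qquad \Big\|\sum_{t\in I}Z_t'Z_t\Big\|\lesssim n,\qquad
\sup_P\Big\|\sum_{s,t\in I}P_{st}Z_s'Z_t\Big\|\prec J+C+T .
\]
The supremum is over orthogonal projections of rank at most \(R\).
\item The eigenvalues of \(J^{-1}\E U_t'U_t\) are \(\asymp1\), and
\[
\sum_{t\in I}U_t'U_t-J|I|\Gamma_I\prec n\nu^{-1/2},\qquad \sum_{t\in I}U_t'E_t\prec\sqrt{Cn},\qquad
\sum_{t\in I}u_t\varepsilon_t'\prec\sqrt{N(N+T)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every real \(\lambda\), the process \(\exp(\lambda\sum b_t'\varepsilon_t-K\lambda^2\sum\|b_t\|^2)\) is a supermartingale. Apply Markov's inequality and optimize over \(\lambda\).

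(ii) Condition on the \(A_j\). For nonrandom \(b_t\) with \(\sum\|b_t\|^2=1\), the sum \(\sum_tb_t'w_t\) is a linear form in the errors, and its coefficients have Euclidean norm at most \(\sum_j\|A_j\|\). So (i) applies with \(v\lesssim1\). The unit sphere of \(\mathbb R^k\) has a \(1/6\)-net with at most \(13^k\) points, and such nets determine the norm of a form in at most three arguments up to a factor \(2\). Union bounds give the first four claims, and also \(\sup_{\|b\|=1}\|\sum_tb_tZ_t\|^2\lesssim J+C+T\), where now \(b\in\mathbb R^I\). The last claim follows by writing \(P\) as a sum of at most \(R\) terms \(bb'\).

(iii) We have \(U_t\theta=\sum_{j\le L}E_{t-j}b_j\), where \(b_j=(\Psi_{j-1}',\ldots,\Psi_{j-p}')\theta\). The map \(\theta\mapsto(b_1,\ldots,b_p)\) is block triangular with identity diagonal and bounded blocks, so \(\sum_j\|b_j\|^2\asymp\|\theta\|^2\). Since \(K^{-1}I\preceq\Sigma_t\preceq2KI\), this gives \(\E\|U_t\theta\|^2\asymp J\|\theta\|^2\).

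The matrix Bernstein inequality \citep[Theorem 1.4]{Tropp} says that independent centered symmetric \(k\times k\) matrices \(A_t\) with \(\|A_t\|\le b\) and \(\|\sum\E A_t^2\|\le v\) satisfy
\[
\Pr\Big\{\Big\|\sum A_t\Big\|\ge x\Big\}\le2k\exp\{-x^2/(2v+2bx/3)\}.
\]
Replace \(U_t'U_t\) by zero when its norm exceeds a large multiple of \(J+C\). By (ii), this changes nothing w.o.p., and by the Cauchy--Schwarz inequality it changes the mean by less than any power of \(1/(CJT)\). The matrices are independent within each residue class modulo \(L\). After centering, the inequality applies there with \(b\lesssim J+C\) and \(v\lesssim n(J+C)\le2n^2/\nu\). This proves the first bound.

For the other two, apply (i) to the bilinear forms over nets. By (ii), we may take \(v^2\asymp n\) and \(x\asymp\sqrt C+\ell\) in the first case, and \(v^2\asymp N+T\) and \(x\asymp\sqrt N\) in the second.
\end{proof}

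\begin{lemma}[Preliminary estimates]\label{lem:pilot}
Let \(\Delta=\hat B-B_0\). Then \(\|\Delta\|(1+\sqrt{T/N})\prec\nu^{-1/4}\). Moreover, w.o.p., \(\hat\Lambda\) has \(r\) columns, \(\Lambda_*=\Lambda(\hat\Lambda'\Lambda)^{-1}\) exists, and
\[
\Lambda_*-\hat\Lambda\prec\nu^{-1/4},\qquad \max_c\|\Lambda_{*c}\|\lesssim C^{-1/2},
\]
where \(\Lambda_{*c}\) is the block of \(\Lambda_*\) for region \(c\).
\end{lemma}

\begin{proof}
\emph{Step 1 (The case \(N\le T\)).}
Let \(B=B_0+A\), so that \(y_t-B^\sharp x_t=\Lambda f_t+\varepsilon_t-A^\sharp x_t\). The terms of \(\mathcal M(B)\) that contain \(g_t\) or \(\Lambda f_t\) form a matrix \(\mathcal M_0\) of rank at most \(2rL+r\le R\). The rest is
\[
\mathcal M_1=\sum_{t=1}^{T_1}u_t(\varepsilon_t-A^\sharp u_t)'\prec\sqrt{NT}+T\|A\|,
\]
uniformly in \(A\), by Lemma~\ref{lem:conc}. Now \(\mathcal M-[\mathcal M]_R=\mathcal M_1+(\mathcal M_0-[\mathcal M]_R)\). The matrix in parentheses has rank at most \(2R\) and norm at most \(2\|\mathcal M_1\|\). The identity \(\ptr\{\vc Z(\vc\tilde Z)'\}=Z'\tilde Z\) shows that \(\|\ptr(\cdot)\|\) is bounded by the nuclear norm. It also gives \(\ptr\mathcal M_1=\sum U_t'E_t-\sum U_t'U_tA\). Since \(NT=Cn\), we obtain, uniformly in \(A\),
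\[
(JT_1)^{-1}\ptr(\mathcal M-[\mathcal M]_R)=-\Gamma_{[1,T_1]}A+O_\prec\big(\sqrt{C/n}+\nu^{-1/2}\|A\|\big).
\]
Each iteration therefore multiplies \(\|A\|\) by at most \(1-c_2/\ell\), for a constant \(c_2>0\), and adds \(O_\prec(\sqrt{C/n})\). After \(\ell^3\) iterations, \(\Delta\prec\sqrt{C/n}\). This suffices, because \(\sqrt{C/n}\le\nu^{-1/2}\) and \(\sqrt{C/n}\sqrt{T/N}=1/J\).

\emph{Step 2 (The case \(N>T\)).}
Write \(\mathcal Z_k=\mathcal G_k+\mathcal U_k\). The columns of \(\mathcal G_k\) stack \(B_0^\sharp g_t+\Lambda f_t\) and \(g_t\), and those of \(\mathcal U_k\) stack \(B_0^\sharp u_t+\varepsilon_t\) and \(u_t\). Let \(P\) project onto the span of the columns of all \(\mathcal G_k\). It is nonrandom and has rank at most \(r(L+1)\).

Call \(k\) regular if \(\mathcal G_k\mathcal G_k'\preceq I+\mathcal G_{<k}\mathcal G_{<k}'\). Every other interval at least doubles \(\det(I+\mathcal G_{<k}\mathcal G_{<k}')\), whose logarithm is \(O(L\ell)\). So all but \(O(\ell^3)\) of the \(\ell^4\) intervals are regular.

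Fix a regular \(k\ge2\). We have
\[
\mathcal Z_{<k}'\mathcal Z_k=\mathcal Z_{<k}'P\mathcal Z_k+\mathcal U_{<k}'(I-P)\mathcal U_k .
\]
The first term has rank at most \(R\). Because of the gap before interval \(k\), Lemma~\ref{lem:conc}(ii) bounds the second by \(O_\prec(\|\mathcal U_{<k}\|\sqrt T)=O_\prec(\sqrt{NT})\). Hence \(\mathcal Z_{<k}'\mathcal Z_kQ_k\prec\sqrt{NT}\), and \(A=P\mathcal Z_kQ_k\) satisfies \(\mathcal Z_{<k}'A\prec\sqrt{NT}\). The same lemma gives \(\|P\mathcal U_k\|+\|P\mathcal U_{<k}\|\prec\sqrt T\). Using \(A'A=Q_k\mathcal Z_k'A\) and then regularity,
\[
\|A\|^2\le\|\mathcal G_k'A\|+O_\prec(\sqrt T)\|A\|\le\|\mathcal G_{<k}'A\|+O_\prec(\sqrt T)\|A\|\prec\sqrt{NT}+\sqrt T\|A\| .
\]
So \(A\prec(NT)^{1/4}\). The matrix \(\mathcal G_kQ_k=A-P\mathcal U_kQ_k\) has rank at most \(R\), and thus \(\|\mathcal G_kQ_k\|_F\prec(Cn)^{1/4}\le\sqrt n\,\nu^{-1/4}\).

Now \(\mathcal Z_kQ_k=\mathcal U_k+\mathcal G_kQ_k-\mathcal U_k(I-Q_k)\), and the last term is controlled by the final claim of Lemma~\ref{lem:conc}(ii). Stacked vertically over \(t\), the matrices \((\check Y_t,\check X_t)\) therefore differ from \((U_tB_0+E_t,U_t)\) by \(O_\prec(\sqrt n\,\nu^{-1/4})\) in operator norm. Lemma~\ref{lem:conc}(ii) and (iii) then give
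\[
\Big(\sum\check X_t'\check X_t\Big)^{-1}\prec\frac1n,\qquad
\sum\check X_t'(\check Y_t-\check X_tB_0)\prec n\nu^{-1/4}.
\]
Thus \(\hat B_k-B_0\prec\nu^{-1/4}\) for a large majority of the \(k\). The median rule loses at most a factor \(3\).

\emph{Step 3 (Loadings).}
The residual matrix in Step 2 of the procedure is \(\Lambda(f_1,\ldots,f_{T_1})\) plus a perturbation of norm
\[
O_\prec(\sqrt{N+T}+\|\Delta\|\sqrt{NT})=O_\prec(\nu^{-1/4}\sqrt{NT}).
\]
The \(r\) nonzero singular values of the first matrix are \(\asymp\sqrt{NT_1}\). By Weyl's inequality, exactly \(r\) vectors are kept. The matrix \((I-\hat\Lambda\hat\Lambda')\Lambda(f_1,\ldots,f_{T_1})\) has at most twice the norm of the perturbation, so \((I-\hat\Lambda\hat\Lambda')\Lambda\prec\nu^{-1/4}\sqrt N\). It follows that \(\|(\hat\Lambda'\Lambda)^{-1}\|\lesssim N^{-1/2}\). Both claims follow, since \(\Lambda_*-\hat\Lambda=(I-\hat\Lambda\hat\Lambda')\Lambda(\hat\Lambda'\Lambda)^{-1}\).
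\end{proof}

The bounds of Lemma~\ref{lem:pilot} define an event in \(\F_{T_1}\). We work on this event from now on.

\begin{lemma}[Representation by the proxies]\label{lem:rep}
There are \(\F_{T_1}\)-measurable \(\Phi\), \(D\) and \(\bar\xi_t\) such that the following hold for \(T_1+2L<t\le T\).
\begin{enumerate}[(i)]
\item \(x_t=\Phi\xi_t+\vc\tilde U_t\), where \(\|\Phi\|\lesssim1\) and \(\|\tilde U_t-U_t\|_F\prec1\).
\item \(Y_{t,c}^*-X_t\beta_c=D\xi_t+\Lambda_{*c}d_t+e_t\), where \(D\prec\nu^{-1/4}\), \(d_t\prec\|\Delta\|\) and \(e_t=\varepsilon_{t,c}-\Lambda_{*c}\hat\Lambda'\varepsilon_t\).
\item \(\xi_t-\bar\xi_t\prec1\) and \(\xi_t\prec\sqrt N\).
\end{enumerate}
\end{lemma}

\begin{proof}
Extend the definition of \(\hat f_t\) to all \(t\le T\). Then
\begin{equation}\label{eq:proxy}
\hat f_t=\hat\Lambda'(\Lambda f_t+\varepsilon_t-\Delta^\sharp x_t),\qquad
\Lambda f_t=\Lambda_*(\hat f_t-\hat\Lambda'\varepsilon_t+\hat\Lambda'\Delta^\sharp x_t).
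\end{equation}
Substitution in the model yields a VAR driven by the proxy:
\[
y_t=(B_0^\sharp+\Lambda_*\hat\Lambda'\Delta^\sharp)x_t+\Lambda_*\hat f_t+(I-\Lambda_*\hat\Lambda')\varepsilon_t .
\]
Let \(\mathcal A(z)\) and \(\tilde{\mathcal A}(z)\) be the \(N\times N\) lag polynomials of the original VAR and of this one. By Assumption A, \(\mathcal A^{-1}\) is bounded on the disc \(|z|\le\kappa^{-1/2}\). On that disc, \(\tilde{\mathcal A}-\mathcal A\) has rank at most \(r\) and norm \(O(\|\Delta\|)=o(1)\), so \(\tilde{\mathcal A}^{-1}\) is also bounded. Furthermore,
\[
\tilde{\mathcal A}^{-1}(I-\Lambda_*\hat\Lambda')-\mathcal A^{-1}
=\tilde{\mathcal A}^{-1}\{(\mathcal A-\tilde{\mathcal A})\mathcal A^{-1}-\Lambda_*\hat\Lambda'\}
\]
has rank at most \(2r\), and hence bounded Frobenius norm. By Cauchy's estimates, its \(j\)th Taylor coefficient is \(O(\kappa^{j/2})\) in Frobenius norm. The \(j\)th coefficient of \(\tilde{\mathcal A}^{-1}\) is \(O(\kappa^{j/2})\) in operator norm.

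We may invert the new VAR pathwise, because \(\E\|y_s\|^2+\E\|\varepsilon_s\|^2\lesssim N\) for all \(s\). In the resulting series for \(x_t\), the terms dated before \(t-L\) form a negligible tail. The terms in \(\hat f_{t-1},\ldots,\hat f_{t-L}\) define \(\Phi\xi_t\). The other terms equal \(u_t+\sum_{j=1}^LA_j\varepsilon_{t-j}\), with \(\F_{T_1}\)-measurable \(A_j\) and \(\sum_j\|A_j\|_F\lesssim1\). Lemma~\ref{lem:conc}(i), applied row by row, gives \(A_j\varepsilon_{t-j}\prec\|A_j\|_F\). This proves (i).

For (ii), insert (i) in the second identity of \eqref{eq:proxy}, and set
\[
D\xi_t=(\Lambda_{*c}-\hat\Lambda_c)\hat f_t+\Lambda_{*c}\hat\Lambda'\Delta^\sharp\Phi\xi_t,\qquad
d_t=\hat\Lambda'\Delta^\sharp\vc\tilde U_t .
\]
The bounds follow from (i), Lemma~\ref{lem:pilot}, and Lemma~\ref{lem:conc}(ii) in dimension \(r\).

For (iii), let \(\bar\xi_t\) stack the vectors \(\hat\Lambda'(\Lambda f_s-\Delta^\sharp g_s)\) for \(s=t,\ldots,t-L\). They have norm \(O(\sqrt N)\), and they differ from \(\hat f_s\) by \(\hat\Lambda'(\varepsilon_s-\Delta^\sharp u_s)\prec1\).
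\end{proof}

\begin{lemma}[Instruments on a segment]\label{lem:segment}
Let \(\I\) be a segment, and let \(\theta\) be \(\F_{\min\I-L-1}\)-measurable. Then
\begin{enumerate}[(i)]
\item \(n_*^{-1}\sum_{t\in\I}X_t'\zeta_t(\theta)-\Gamma_\I\theta\prec\|\theta\|/H\);
\item \(\sum_{t\in\I}\zeta_t(\theta)'(Y_{t,c}^*-X_t\beta_c)-\sum_{t\in\I}\theta'U_t'\varepsilon_{t,c}\prec\|\theta\|\sqrt{n_*}/H\);
\item in each batch, \(\hat\Gamma-\Gamma_{\I_0}\prec1/H\).
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity, take \(\|\theta\|=1\). Unmarked sums over \(t\) run over \(\I\). Put \(\Phi_\theta=(\theta'\otimes I_J)\Phi\) and \(w_t=\tilde U_t\theta\), so that \(X_t\theta=\Phi_\theta\xi_t+w_t\). By Lemmas~\ref{lem:conc}(ii) and~\ref{lem:rep}(i), \(\|w_t\|\lesssim\sqrt J\) w.o.p.\ and \(\|(w_t)_{t\in\I}\|\prec\sqrt{J+T}\). The projection \(\Pi_t\) is \(\F_{t-L-1}\)-measurable, and \(z_t\) is \(\F_{t-1}\)-measurable.

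\emph{Step 1 (Removal of the common component).}
Let \(\Xi_t=I+\sum_{s\lhd t}\xi_s\xi_s'\) and \(\lambda_t=\xi_t'\Xi_t^{-1}\xi_t\). Since \(\Pi_t\) annihilates \(\sum_{s\lhd t}X_s\theta\xi_s'\),
\[
\Pi_t\Phi_\theta\Xi_t^{1/2}=\Pi_t\Big(\Phi_\theta-\sum_{s\lhd t}w_s\xi_s'\Big)\Xi_t^{-1/2}.
\]
The right side has norm at most \(\|\Phi_\theta\|+\|(w_s)_{s\in\I}\|\). Hence \(\|\Pi_t\Phi_\theta\xi_t\|^2\prec(J+T)\lambda_t\). Also, \(I-\Pi_t\) has rank at most \(2R\), so \((I-\Pi_t)w_t\prec1\) by Lemmas~\ref{lem:conc}(ii) and~\ref{lem:rep}(i).

If the indicator in \(z_t\) equals one, then \(z_t-w_t=\Pi_t\Phi_\theta\xi_t-(I-\Pi_t)w_t\). If it equals zero, then
\[
\|z_t-w_t\|=\|w_t\|\le\sqrt{\ell J}-\|w_t\|\le\|\Pi_t\Phi_\theta\xi_t\| .
\]
In both cases we also have \(\|z_t-w_t\|^2\prec J\). Therefore \(\|z_t-U_t\theta\|^2\prec1+(J+T)\min(1,\lambda_t)\). Along one chain,
\[
\sum\min(1,\lambda_t)\le2\sum\log(1+\lambda_t)=2\log\det\Big(I+\sum\xi_t\xi_t'\Big)\prec1
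\]
by Lemma~\ref{lem:rep}(iii). There are \((L+1)H^2\) chains, so
\begin{equation}\label{eq:clean}
\sum_t\|z_t-U_t\theta\|^2\prec H^2(J+T).
\end{equation}

\emph{Step 2 (Balance).}
Let \(A=\sum_{s\lhd t}z_s\xi_s'\). By construction \(A'z_t=0\), and so
\[
(A+z_t\xi_t')'(A+z_t\xi_t')=A'A+\|z_t\|^2\xi_t\xi_t' .
\]
Summing along each of the \(L+1\) chains of a block gives the deterministic inequality \(m_k'm_k\preceq(L+1)\ell J\,S_k\). Hence
\begin{equation}\label{eq:balance}
\chi_k\|m_kW_k^{-1/2}\|_F\prec\sqrt J .
\end{equation}
If \(\chi_k=0\), then \(\det W_{k-1}\ge2\det W_k\). The number of such blocks is thus at most \(\log_2\det(W_0/\tau)\prec1\). From \eqref{eq:balance} and \(\sum_{j>k}S_j=W_k-\tau I\) we get
\begin{equation}\label{eq:forward}
\Big(\sum_t\|v_t\|^2\Big)^{1/2}\prec H^2\sqrt J,\qquad
\sum_t\zeta_t\xi_t'=\tau\sum_k\chi_km_kW_k^{-1}\prec H^2\sqrt{J\tau}=H^5\sqrt{n_*} .
\end{equation}
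The blocks with \(\chi_k=0\) contribute \(O_\prec(n_*/H^2)\) to \(\sum_t\|z_t\|^2\). With \eqref{eq:scales} and \eqref{eq:clean}, this yields
\begin{equation}\label{eq:close}
\sum_t\|\zeta_t-U_t\theta\|^2\prec n_*/H^2 .
\end{equation}

\emph{Step 3 (Proof of (i) and (iii)).}
For every unit vector \(b\),
\[
\sum_t\zeta_t'X_tb=\tr\Big(\Phi_b'\sum_t\zeta_t\xi_t'\Big)+\sum_t\zeta_t'\tilde U_tb .
\]
The first term is \(O_\prec(H^5\sqrt{n_*})\) by \eqref{eq:forward}. Uniformly in \(b\), we have \(\sum_t\|U_tb\|^2\lesssim n_*\) w.o.p.\ and \(\sum_t\|(\tilde U_t-U_t)b\|^2\prec T\). By \eqref{eq:close} and the Cauchy--Schwarz inequality, the second term is \(\sum_t\theta'U_t'U_tb+O_\prec(n_*/H)\). Lemma~\ref{lem:conc}(iii) and \eqref{eq:scales} now give (i).

For (iii), note that \(X_t\) and \(\tilde U_t\) have the same residuals in the regression on \(\xi_t\). By Lemmas~\ref{lem:conc}(ii) and~\ref{lem:rep}(i), the stacked \(\hat U_t\) differ from the stacked \(U_t\) by \(O_\prec(\sqrt{J+C+T})\) in operator norm. Lemma~\ref{lem:conc}(iii) and \eqref{eq:scales} again finish the argument.

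\emph{Step 4 (The terms in \(D\) and \(d_t\)).}
To prove (ii), we treat the three terms of Lemma~\ref{lem:rep}(ii) separately. By \eqref{eq:forward},
\[
\sum_t\zeta_t'D\xi_t\prec\nu^{-1/4}H^5\sqrt{n_*}\le\sqrt{n_*}/H .
\]
Lemma~\ref{lem:conc}(ii) gives \(\Lambda_{*c}'U_t\theta\prec C^{-1/2}\). Together with \eqref{eq:clean} and \eqref{eq:forward}, this shows that \(\sum_t\|\Lambda_{*c}'\zeta_t\|^2\prec H^4(J+T)/C\). By the Cauchy--Schwarz inequality and Lemma~\ref{lem:pilot},
\[
\sum_t\zeta_t'\Lambda_{*c}d_t\prec H^2\|\Delta\|\sqrt{\frac{J+T}N}\,\sqrt{n_*}\prec H^{-4}\sqrt{n_*} .
\]

\emph{Step 5 (The term in \(e_t\)).}
Write
\[
\sum_t\zeta_t'e_t=\sum_tz_t'e_t-\sum_k(1-\chi_k)\sum_{t\in I_k}z_t'e_t-\sum_tv_t'e_t .
\]
By Lemma~\ref{lem:conc}(i) and \eqref{eq:clean},
\[
\sum_tz_t'e_t-\sum_t\theta'U_t'\varepsilon_{t,c}
=\sum_t(z_t-U_t\theta)'e_t-\sum_t\theta'U_t'\Lambda_{*c}\hat\Lambda'\varepsilon_t\prec H\sqrt{J+T}\prec\sqrt{n_*}/H .
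\]
The same lemma gives \(\sum_{t\in I_k}z_t'e_t\prec\sqrt{n_*}/H\) simultaneously for all \(k\). Only \(O_\prec(1)\) blocks have \(\chi_k=0\), so the second term is also \(O_\prec(\sqrt{n_*}/H)\).

The third term needs more care, because \(v_t\) depends on the future. Fix \(k\), and let the columns of \(O_k\) be an orthonormal basis of the column space of \(m_k\). This matrix has at most \(R\) columns and is known at the end of \(I_k\). Let \(\mathsf X\), \(\bar{\mathsf X}\) and \(\mathsf E\) have rows \(\xi_t'\), \(\bar\xi_t'\) and \(e_t'O_k\), for \(t\) in the blocks after \(I_k\). By \eqref{eq:balance}, the contribution of \(m_k\) to \(\sum_tv_t'e_t\) is
\[
\chi_k\tr(O_k'm_kW_k^{-1}\mathsf X'\mathsf E)\prec\sqrt J\,\|W_k^{-1/2}\mathsf X'\mathsf E\|_F .
\]
Lemmas~\ref{lem:conc}(i) and~\ref{lem:rep}(iii) give \(\|\mathsf E\|_F+\|\mathsf X-\bar{\mathsf X}\|_F\prec\sqrt{T_*}\). In particular, \(2\|\mathsf X-\bar{\mathsf X}\|^2\le\tau\) w.o.p., and then \(\bar W=\tau I+\bar{\mathsf X}'\bar{\mathsf X}\) satisfies \(\bar W\preceq2W_k\). The matrix \(\bar W^{-1/2}\bar{\mathsf X}'\) is \(\F_{T_1}\)-measurable and has norm at most one. Applying Lemma~\ref{lem:conc}(i) to each entry gives \(\|\bar W^{-1/2}\bar{\mathsf X}'\mathsf E\|_F\prec1\). Hence
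\[
\|W_k^{-1/2}\mathsf X'\mathsf E\|_F\le\sqrt2\,\|\bar W^{-1/2}\bar{\mathsf X}'\mathsf E\|_F+\tau^{-1/2}\|\mathsf X-\bar{\mathsf X}\|\,\|\mathsf E\|_F\prec1+H^{-3}\sqrt{T_*} .
\]
Summing over the \(H^2\) blocks and using \eqref{eq:scales}, we obtain
\[
\sum_tv_t'e_t\prec H^2\sqrt J+\sqrt{n_*}/H\prec\sqrt{n_*}/H .
\]
This proves (ii).
\end{proof}

\end{document}
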